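\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\bm{p}}
\newcommand{\hp}{\widehat{\bm{p}}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hd}{\widehat{d}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hc}{\widehat{c}}

\begin{document}
\begin{frontmatter}
\title{A stability analysis of the two state Markov model:\\ from tripods to arbitrary trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Markov process on a phylogenetic tree can usually be recovered from its distributions on triples of taxa. The known formulas divide by covariances, and so they lose all accuracy near the degenerate parameters.

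Here, we show that for two states the leaf distribution does not share this instability. The total variation distance between the leaf distributions of any two two-state Markov processes is at most a constant times the summed differences of their means, covariances and three-way covariances. The constant does not depend on the number $n$ of taxa, the two trees may differ, and nothing is assumed about the parameters.

Consequently, two such distributions whose triplet marginals agree up to $\eta$ are within $O(n^3\eta)$ of each other, and the exponent three is optimal. No inequality of this kind holds for the general model with three states. We do obtain one for equal input models with a common stationary distribution, which include the Jukes--Cantor model.

As an application, the leaf distribution of the general two-state model on an unknown tree can be learned to accuracy $\xi$ in polynomial time from $O(n^6\xi^{-2}\log n)$ independent sites.
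\end{abstract}
\end{frontmatter}

\section{Introduction}

In phylogenetic inference, the columns of an alignment are treated as independent observations of a Markov process at the leaves of a tree. For $n$ taxa and two states there are $2^n$ site patterns, and most of them will never be seen. What the data do estimate well are the marginals on a few taxa at a time. Many methods therefore fit small subtrees and trust that the rest of the distribution follows.

This work asks how far that trust is justified. With exact marginals and invertible transition matrices, triples of taxa suffice \cite{chang1996}. For two states the parameters of a tripod tree are explicit functions of the means, covariances and three-way covariance of its leaves \cite{lazarsfeld1968,pearl1986}. Klaere and Liebscher \cite{klaere2012} added the degenerate cases to this solution and derived the conditions under which tripods assemble into a quartet. Their examples show that very small changes to a distribution can destroy its decomposition, and that infinitely many parameter sets appear when covariances vanish. Larger trees have been described by equations and inequalities \cite{zwiernik2011,allman2014,allman2015}, and their degenerate parameter sets have been classified \cite{zwiernik2012}. All of this concerns exact distributions. It leaves open whether two processes that nearly agree on every tripod must nearly agree as a whole.

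The closest quantitative results are for the symmetric two-state (CFN) model. Suppose that all pairwise correlations of two CFN distributions agree up to $\eta$. Bresler and Karzand \cite{bresler2020} bound the total variation distance by $n2^n\eta$. Choo, Dagan, Daskalakis and Kandiros \cite{choo2023} improve this to $2n^2\eta$ if the two trees are equal, and to $O(Dn^5\eta)$ otherwise, where $D$ is the smaller diameter of the two trees. Their proof starts from an expression for the leaf distribution as a polynomial in the correlations, which is particular to the symmetric model. For stationary two-state hidden Markov chains, a comparison with the law of three consecutive observations is made in \cite{abraham2023}, under positivity assumptions. Computing the distance from given parameters on a common tree is a different problem, treated in \cite{fu2026}.

We answer the question for the general two-state model. Our main result, Theorem \ref{thm:main}, states that any two leaf distributions $\p,\p'$, on any two trees, satisfy
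\[
\sum_{\bm{x}}|p_{\bm{x}}-p'_{\bm{x}}|\le
2\sum|\varepsilon_\alpha-\varepsilon'_\alpha|
+9000\sum|\tau_{\alpha\beta}-\tau'_{\alpha\beta}|
+16\sum|\tau_{\alpha\beta\gamma}-\tau'_{\alpha\beta\gamma}|.
\]
The sums on the right run over the means, covariances and three-way covariances. The constants depend neither on $n$, nor on the trees, nor on the distance from a degenerate case. This yields the bound $O(n^3\eta)$ for the general model, which we show to be of optimal order. For the CFN model on different trees it replaces $O(Dn^5\eta)$ by $O(n^2\eta)$.

The inequality also bears on the amount of data needed for inference. Cryan, Goldberg and Goldberg \cite{cryan2001} proved that the general two-state model can be learned in polynomial time. According to \cite{choo2023}, their analysis needs at least $n^{89}\xi^{-18}$ sites for accuracy $\xi$, while $O(n^{14}\xi^{-6}\log n)$ sites suffice for the CFN model. We obtain $O(n^6\xi^{-2}\log n)$ for the general model.

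We proceed as follows. Section \ref{sect:model} fixes the model and its statistics. Section \ref{sect:general} describes a process as a metric tree with a Lipschitz function, and measures the effect of stretching the tree. Section \ref{sect:compare} contains the main inequality. Section \ref{sect:states} turns to more than two states, Section \ref{sect:learn} to testing and learning, and Section \ref{sect:discussion} to open questions. All proofs are collected in \ref{app:proofs}.

\section{The two-state model and its statistics}\label{sect:model}

Let $L$ be a set of $n$ taxa, placed at the leaves of a finite tree $T$. A two-state Markov process $(Y_v)$ on $T$ is given by a distribution on $\{0,1\}$ at a root and a stochastic $2\times2$ matrix on every edge. We observe $X_\alpha=Y_\alpha$ for $\alpha\in L$, and call the law $\p$ of $(X_\alpha)_{\alpha\in L}$ a \emph{tree distribution}. Singular matrices and vanishing probabilities are allowed.

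Edges carrying the identity matrix can be inserted or contracted at will. We may thus take $T$ to be binary, or allow taxa to sit at arbitrary nodes, as is convenient. For $A\subseteq L$ the marginal $\p_A$ is again a tree distribution. We write $\|\cdot\|$ for the $\ell_1$-norm, so that $\|\p-\p'\|$ is twice the total variation distance.

As in \cite{klaere2012}, we use the statistics
\begin{gather*}
\varepsilon_\alpha=\E X_\alpha,\qquad
\tau_{\alpha\beta}=\E(X_\alpha-\varepsilon_\alpha)(X_\beta-\varepsilon_\beta),\\
\tau_{\alpha\beta\gamma}=\E(X_\alpha-\varepsilon_\alpha)(X_\beta-\varepsilon_\beta)(X_\gamma-\varepsilon_\gamma).
\end{gather*}
Primes refer to a second distribution $\p'$, and we set
\[
\Delta_1=\sum_{\alpha}|\varepsilon_\alpha-\varepsilon'_\alpha|,\quad
\Delta_2=\sum_{\{\alpha,\beta\}}|\tau_{\alpha\beta}-\tau'_{\alpha\beta}|,\quad
\Delta_3=\sum_{\{\alpha,\beta,\gamma\}}|\tau_{\alpha\beta\gamma}-\tau'_{\alpha\beta\gamma}|.
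\]
Unless stated otherwise, pairs and triples are unordered and consist of distinct taxa. The \emph{median} of a triple is the node common to the three paths between its members.

We call a process \emph{generic} if its tree is binary, all its parameters are positive and all its matrices are invertible. Every tree distribution is a limit of generic ones. We call a process \emph{regular} if no $Y_v$ is constant and the two ends of every edge are positively correlated. A generic process becomes regular once the states $0$ and $1$ are flipped at suitable nodes, as one sees by working outwards from the root. We use the same two words for the resulting distributions.

\section{General properties of a two-state process}\label{sect:general}

\subsection{Lengths and potentials}

For a regular process with $q_v=\Pr[Y_v=1]$ define
\[
\mu_v=\frac12\log\frac{1-q_v}{q_v},\qquad
\sigma_v=\sqrt{q_v(1-q_v)}=\frac1{2\cosh\mu_v},\qquad
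Z_v=\frac{Y_v-q_v}{\sigma_v}.
\]
We call $\mu_v$ the \emph{potential} of $v$. The edge $uv$ receives the \emph{length} $\ell_{uv}=-\log\E Z_uZ_v$, and $d$ denotes the resulting path distance. This is the LogDet distance \cite{steel1994}. Its restriction to $L$ is a \emph{tree metric}, where we permit distance zero between distinct taxa. Finally, put
\[
c_\alpha(v)=\sigma_\alpha e^{-d(\alpha,v)}.
\]
The first lemma restates a known parametrisation \cite{pearl1986,zwiernik2012} in the form we need.

\begin{lemma}\label{lem:param}
The regular processes on $T$ correspond one-to-one to the choices of real lengths and potentials with $|\mu_u-\mu_v|\le\ell_{uv}$ on every edge. Subdividing an edge subject to this condition does not change the law at the old nodes. Moreover,
\begin{equation}\label{eq:cov}
\tau_{\alpha\beta}=\sigma_\alpha\sigma_\beta e^{-d(\alpha,\beta)},\qquad
\tau_{\alpha\beta\gamma}=2\,c_\alpha(v)c_\beta(v)c_\gamma(v)\sinh\mu_v,
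\end{equation}
where $v$ is the median of $\alpha,\beta,\gamma$.
\end{lemma}

Thus a regular process is a metric tree together with a $1$-Lipschitz function on it. We treat edges as intervals and extend $\mu$ linearly along them. Pairs of taxa see the metric, and triples see the function.

The influence of a node $v$ on a set $A$ of taxa is recorded by the signed measure $\bm{g}^v_A(\bm{x})=\E[Z_v\,\bm{1}\{X_A=\bm{x}\}]$.

\begin{lemma}\label{lem:influence}
For a regular process, $\|\bm{g}^v_A\|\le2\min\{\sigma_v,\sum_{\alpha\in A}c_\alpha(v)\}$.
\end{lemma}

\subsection{Stretching a tree}

Suppose that we pass to another tree, of any shape, on which no two taxa are closer than before. The process can be carried along, and the price is the total covariance that is lost.

\begin{prop}\label{prop:stretch}
Let $\p$ come from a regular process on $T$. Let $\hT$ be a metric tree on the same taxa whose distance satisfies $\hd\ge d$ on $L$, and put $x_{\alpha\beta}=\hd(\alpha,\beta)-d(\alpha,\beta)$. Then $\hT$, with its given lengths, carries a regular process whose distribution $\hp$ has the same means as $\p$ and the following properties.
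\begin{enumerate}
\item[(i)] For every $A\subseteq L$,
\[
\|\p_A-\hp_A\|\le4\sum_{\{\alpha,\beta\}\subseteq A}(\tau_{\alpha\beta}-\htau_{\alpha\beta}).
\]
\item[(ii)] If $\alpha,\beta,\gamma$ have median $v$ in $T$ and median $w$ in $\hT$, then
\[
|\mu_v-\hmu_w|\le\tfrac12(x_{\alpha\beta}+x_{\alpha\gamma}+x_{\beta\gamma}).
\]
\end{enumerate}
\end{prop}

The proof folds $\hT$ onto $T$ one edge at a time, in the manner of Stallings \cite{stallings1983}. The reverse operation was used by Evans, Kenyon, Peres and Schulman \cite{evans2000} to compare CFN processes. Pulling two sets of taxa infinitely far apart gives a relative of Newman's covariance inequality \cite{newman1980}.

\begin{coro}\label{coro:split}
Let $\p$ be generic and let $A_1,A_2\subseteq L$ be disjoint. Then
\[
\|\p_{A_1\cup A_2}-\p_{A_1}\otimes\p_{A_2}\|\le4\sum_{\alpha\in A_1,\,\beta\in A_2}|\tau_{\alpha\beta}|.
\]
\end{coro}

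\section{Comparing two tree distributions}\label{sect:compare}

\subsection{The main inequality}

\begin{theorem}\label{thm:main}
Let $\p$ and $\p'$ be two-state tree distributions on the same taxa, with arbitrary trees and arbitrary parameters. Then
\begin{equation}\label{eq:main}
\|\p-\p'\|\le2\Delta_1+9000\,\Delta_2+16\,\Delta_3.
\end{equation}
\end{theorem}

Put differently, on the union of all two-state tree models the map from the statistics to the $2^n$ pattern probabilities is well defined, and it is Lipschitz from $\ell_1$ to $\ell_1$ with an absolute constant. The map from the statistics to the parameters is not even single-valued.

\begin{coro}\label{coro:tripods}
There is an absolute constant $C$ such that any two tree distributions on $n\ge3$ taxa satisfy
\[
\|\p-\p'\|\le C\sum_{|B|=3}\|\p_B-\p'_B\|.
\]
In particular, if $\|\p_B-\p'_B\|\le\eta$ for all triples $B$, then $\|\p_A-\p'_A\|\le C|A|^3\eta$ for all $A\subseteq L$.
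\end{coro}

The exponent three cannot be lowered, even on star trees.

\begin{example}\label{ex:sharp}
Let $n\ge4$. Let a variable $H$ at the centre of a star take the values $0$ and $3$ with probabilities $1/3$ and $2/3$. Given $H$, the taxa are independent and equal to $1$ with probability $H/n$. This defines $\p$, and we define $\p'$ in the same way from $4-H$. Both hidden variables have mean $2$ and variance $2$, and their third central moments are $-2$ and $2$. Hence $\Delta_1=\Delta_2=0$, and every triple has
\[
|\tau_{\alpha\beta\gamma}-\tau'_{\alpha\beta\gamma}|=4/n^3,\qquad\|\p_B-\p'_B\|=32/n^3.
\]
However, the probabilities of the pattern $0\dots0$ tend to $(1+2e^{-3})/3>0.36$ and $(e^{-4}+2e^{-1})/3<0.26$. Thus $\|\p-\p'\|>1/5$ for large $n$.
\end{example}

To prove Theorem \ref{thm:main} we first reduce to regular processes with equal means. We then stretch both onto one metric tree, where they can differ only in the potentials of the interior nodes. The next two subsections supply these steps.

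\subsection{A common tree}

The maximum of two tree metrics is rarely a tree metric, so something has to be added to it.

\begin{example}
Let two quartet trees have the splits $\alpha\beta|\gamma\delta$ and $\alpha\gamma|\beta\delta$, the same pendant lengths, and interior edges of length $x$. The star whose pendant edges are longer by $x/2$ dominates both metrics, and increases no distance by more than $x$.
\end{example}

On a large tree, repairs of this kind at every conflicting edge would add up along the paths. The following result avoids this accumulation.

\begin{prop}\label{prop:common}
Let $d$ and $d'$ be tree metrics on $L$, where $d$ comes from a binary tree with positive edge lengths. Let $\sigma_\alpha>0$ be arbitrary weights, and attach numbers $\tau_{\alpha\beta}$ to each metric by the first formula in \eqref{eq:cov}. Then there is a tree metric $\hd\ge\max\{d,d'\}$ with
\[
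\sum_{\{\alpha,\beta\}}(\tau_{\alpha\beta}-\htau_{\alpha\beta})\le57\Delta_2,
\qquad
\sum_{\{\alpha,\beta\}}(\tau'_{\alpha\beta}-\htau_{\alpha\beta})\le58\Delta_2.
\]
\end{prop}

Seen from one fixed taxon, a tree metric becomes an ultrametric \cite{agarwala1999}, and two ultrametrics are easy to combine. A single taxon will not do here, because it may be almost independent of most others. We therefore cut the tree into random cells, each with its own reference taxon. The cells resemble the surrogate classes of \cite{choi2011} and the randomly shifted clusters of \cite{miller2013}. The new feature is the rate at which cells end. It is chosen so that the error of each pair of taxa is charged a bounded amount in expectation, however long the path between them is.

\subsection{The interior nodes}

Stretching may change the three-way covariances, in total, by far more than it changes the pairwise ones. For this reason we compare the stretched processes through the three-way covariances of the \emph{original} distributions.

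\begin{prop}\label{prop:interior}
Let $\p$ and $\p'$ be regular with equal means. Let $\hT$ be a binary metric tree with leaf set $L$ and $\hd\ge\max\{d,d'\}$, and let $\hp,\hp'$ be the distributions on $\hT$ given by Proposition \ref{prop:stretch}. Then
\[
\|\hp-\hp'\|\le16\,\Delta_3+72\sum_{\{\alpha,\beta\}}(\tau_{\alpha\beta}+\tau'_{\alpha\beta}-2\htau_{\alpha\beta}),
\]
where $\Delta_3$ refers to $\p$ and $\p'$.
\end{prop}

\section{Extension to more states}\label{sect:states}

For the general Markov model, Theorem \ref{thm:main} stops at two states. With four states a tree can generate a parity constraint, which no small marginal detects \cite{mossel2006}. A construction in the spirit of \cite{mossel2001} shows that three states are already too many.

\begin{example}\label{ex:three}
On the quartet tree $\alpha\beta|\gamma\delta$, let each interior node take the states $0,1,*$ with probabilities $1/4,1/4,1/2$. A leaf copies the state $0$ or $1$ from its neighbour, and tosses a fair coin if the neighbour is in state $*$. Under $\p$ the interior nodes are independent. Under $\p'$ they are either both in state $*$, or independent and uniform on $\{0,1\}$. In both cases each leaf is a fair coin independent of the opposite cherry, so all triplet marginals agree. But the event $\{X_\alpha\ne X_\beta,\,X_\gamma\ne X_\delta\}$ has probability $1/16$ under $\p$ and $1/8$ under $\p'$. Since $\p$ is also a two-state tree distribution, the assumption in Theorem \ref{thm:main} is needed for both distributions.
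\end{example}

The method does apply to the \emph{equal input model} with a stationary distribution $\pi$ on any finite set of states, see e.g.\ \cite{casanellas2017}. Here each edge is open with probability $e^{-\ell}$, independently of the others, where $\ell\in[0,\infty]$ is its length. Each open component then receives an independent state drawn from $\pi$. The CFN, Jukes--Cantor and F81 models are of this form. Write $\theta_{\alpha\beta}=e^{-d(\alpha,\beta)}$, which is the correlation of $X_\alpha$ and $X_\beta$ in the CFN case.

\begin{prop}\label{prop:equal}
Two equal input distributions with the same $\pi$, on arbitrary trees, satisfy
\[
\|\p-\p'\|\le230\sum_{\{\alpha,\beta\}}|\theta_{\alpha\beta}-\theta'_{\alpha\beta}|.
\]
\end{prop}

\section{The connection with testing and learning}\label{sect:learn}

We return to two states and let $n\ge3$. By Hoeffding's inequality, $O(\eta^{-2}\log n)$ independent sites determine all triplet marginals up to $\eta$, with probability at least $1-1/n$. Comparing these marginals gives a test.

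\begin{coro}\label{coro:test}
Given $O(n^6\xi^{-2}\log n)$ independent sites from each of two tree distributions, one can distinguish $\p=\p'$ from $\|\p-\p'\|\ge\xi$ in polynomial time, with error probability at most $1/n$. For two CFN distributions, $O(n^4\xi^{-2}\log n)$ sites suffice.
\end{coro}

The bound of \cite{choo2023} for the CFN case is $O(n^{10}D^2\xi^{-2}\log n)$.

For learning, Theorem \ref{thm:main} says that any process which fits the statistics is good enough, whether or not its tree is the true one. To find such a process we combine single linkage from a reference taxon \cite{farach1995,agarwala1999} with a linear programme for the parameters. Related procedures are used for symmetric models in \cite{boix2021,choo2023}. The constraints become linear in our setting through the discriminant $\chi=\tau_{\alpha\beta\gamma}^2+4\tau_{\alpha\beta}\tau_{\alpha\gamma}\tau_{\beta\gamma}$ of the tripod solution in \cite{klaere2012}. Indeed, \eqref{eq:cov} gives
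\begin{equation}\label{eq:u}
u^\pm_{\alpha\beta\gamma}:=\tfrac12\big(\sqrt\chi\pm\tau_{\alpha\beta\gamma}\big)=c_\alpha(v)c_\beta(v)c_\gamma(v)\,e^{\pm\mu_v}.
\end{equation}

\begin{theorem}\label{thm:learn}
There is a polynomial-time algorithm with the following property. Given $\eta>0$ and numbers within $\eta$ of the means, covariances and three-way covariances of a tree distribution $\p$, it returns a tree and a two-state process on it whose distribution $\p'$ satisfies $\|\p-\p'\|=O(n^3\eta)$. Hence $O(n^6\xi^{-2}\log n)$ independent sites from $\p$ yield $\|\p-\p'\|\le\xi$ with probability at least $1-1/n$.
\end{theorem}

\section{Discussion}\label{sect:discussion}

The degenerate cases of the two-state model obstruct the recovery of its parameters and of its tree. We have seen that they do not obstruct the recovery of its distribution, which is controlled by the tripod statistics uniformly over all trees.

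Several questions remain. We have not optimised the coefficient of $\Delta_2$ in \eqref{eq:main}. The cases $n=1$ and $n=3$ show that the other two coefficients cannot be smaller than $2$ and $8$. Example \ref{ex:sharp} settles the accuracy needed in the triplet marginals, but we do not claim that the numbers of sites in Section \ref{sect:learn} are optimal, since a method may use more of the data than these marginals. Finally, our results compare two distributions within the model. By Example \ref{ex:three}, tripods alone cannot certify that data come from it. How the distribution fitted to the tripods of such data relates to the maximum likelihood estimate, a question raised in \cite{klaere2012}, is not answered here.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:param}]
The variable $Z_v$ takes the values $z_v(1)=e^{\mu_v}$ and $z_v(0)=-e^{-\mu_v}$. Its first three moments are $0$, $1$ and $2\sinh\mu_v$. Given the marginals and the correlation $e^{-\ell_{uv}}$, the law on an edge must be
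\begin{equation}\label{eq:edge}
\Pr[Y_u=a,Y_v=b]=\Pr[Y_u=a]\Pr[Y_v=b]\big(1+e^{-\ell_{uv}}z_u(a)z_v(b)\big).
\end{equation}
This is non-negative exactly when $|\mu_u-\mu_v|\le\ell_{uv}$, and consistent edge laws determine a unique Markov process on a tree. From \eqref{eq:edge} and the Markov property we get $\E[Z_v|Y_u]=e^{-d(u,v)}Z_u$ for all nodes $u,v$. This proves the statement on subdivision and the formula for $\tau_{\alpha\beta}$. Conditioning on the state at the median gives the formula for $\tau_{\alpha\beta\gamma}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:influence}]
We have $\bm{g}^v_A=\sigma_v(\Pr[X_A=\cdot\,|Y_v=1]-\Pr[X_A=\cdot\,|Y_v=0])$, which gives the first bound. Root the tree at $v$. Every transition matrix has positive determinant, so the two conditional processes can be coupled with the first at least as large as the second at every node. They then differ at $\alpha$ with probability
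\[
\E[X_\alpha|Y_v=1]-\E[X_\alpha|Y_v=0]=c_\alpha(v)/\sigma_v.
\]
A union bound over $A$ gives the second bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stretch}]
We extend the identity on $L$ to a $1$-Lipschitz map $\varphi$ from the nodes of $\hT$ to the points of $T$, one node at a time. For a new node $w$, take the closed balls of radius $\hd(w,u)$ about the points $\varphi(u)$ already chosen. They are subtrees of $T$ which meet pairwise, and so they have a common point. We let $\varphi(w)$ be such a point. By Lemma \ref{lem:param}, the potentials $\hmu=\mu\circ\varphi$ define a regular process on $\hT$, and it has the same means as $\p$.

For (ii), note that the sum of the distances from a point $z\in T$ to $\alpha,\beta,\gamma$ exceeds its value at $v$ by at least $d(z,v)$. For $z=\varphi(w)$ this sum is at most $\hd(w,\alpha)+\hd(w,\beta)+\hd(w,\gamma)$. Hence $d(\varphi(w),v)\le\frac12(x_{\alpha\beta}+x_{\alpha\gamma}+x_{\beta\gamma})$, and $\mu$ is $1$-Lipschitz.

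For (i), we turn the process on $\hT$ into the original one by two kinds of moves. Every node keeps the potential of its image throughout.

\emph{Shortening.} Reduce the length $\ell$ of an edge $uw$ to $\ell_0=d(\varphi(u),\varphi(w))$. Let $A_1,A_2$ be the parts of $A$ on the sides of $u$ and $w$. By \eqref{eq:edge}, the current law of $X_A$ is
\begin{equation}\label{eq:cut}
\p_{A_1}\otimes\p_{A_2}+e^{-\ell}\,\bm{g}^u_{A_1}\otimes\bm{g}^w_{A_2},
\end{equation}
where the four measures refer to the current process and do not depend on $\ell$. By Lemma \ref{lem:influence}, this law changes in norm by at most
\[
4(e^{-\ell_0}-e^{-\ell})\sum_{\alpha\in A_1,\,\beta\in A_2}c_\alpha(u)c_\beta(w).
\]
This is four times the total increase of the covariances within $A$.

Once every edge is shortened, we contract edges of length zero and subdivide both trees, so that $\varphi$ maps each edge onto an edge of the same length.

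\emph{Folding.} If two edges $wu_1,wu_2$ have $\varphi(u_1)=\varphi(u_2)=u$, identify them. Given $Y_w$, the states at $u_1,u_2$ were independent copies of one variable, and now they are equal. Their conditional law changes by $\mathrm{Var}[Y_{u_1}|Y_w]$ times the measure with mass $1$ at $00$ and $11$, and mass $-1$ at $01$ and $10$. Let $A_i$ be the part of $A$ at or behind $u_i$, and put $\kappa=\E\,\mathrm{Var}[Y_{u_1}|Y_w]/\sigma_u^2$. The law of $X_A$ changes in norm by at most $\kappa\|\bm{g}^{u_1}_{A_1}\|\,\|\bm{g}^{u_2}_{A_2}\|$. The covariance of $\alpha\in A_1$ and $\beta\in A_2$ increases by $\kappa\,c_\alpha(u_1)c_\beta(u_2)$, and the other covariances within $A$ stay the same. By Lemma \ref{lem:influence}, the change of the law is again at most four times the total increase of the covariances.

Each fold removes an edge. When no fold is possible, $\varphi$ is a locally injective map between trees, and hence injective. We have then reached the original process on a subtree containing all taxa. Adding up the moves proves (i).
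\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:split}]
State flips affect neither side, so let $\p$ be regular and $L=A_1\cup A_2$. Take two copies of $T$, one carrying $A_1$ and the other $A_2$, and join two corresponding nodes by an edge of length $\ell$. Proposition \ref{prop:stretch}(i) gives $\hp_{A_i}=\p_{A_i}$, and it bounds $\|\p-\hp\|$ by the claimed sum. By \eqref{eq:cut}, $\hp$ tends to $\p_{A_1}\otimes\p_{A_2}$ as $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:common}]
The second inequality follows from the first. Let $n\ge2$, and let $T,T'$ be metric trees for $d,d'$. Put
\[
\varrho(\alpha,\beta)=|d(\alpha,\beta)-d'(\alpha,\beta)|,\qquad
\omega(\alpha,\beta)=1-e^{-\varrho(\alpha,\beta)}.
\]
Then $\tau_{\alpha\beta}\,\omega(\alpha,\beta)\le|\tau_{\alpha\beta}-\tau'_{\alpha\beta}|$.

Root $T$ at a point $\zeta$ inside an edge. For a point $z$ of $T$, let $D(z)$ be the sum of $c_\alpha(z)=\sigma_\alpha e^{-d(\alpha,z)}$ over the taxa at or below $z$. Let $U(z)$ be the sum over the other taxa, and set $S=D+U$ and $f=D/S$. The function $S$ is continuous on $T$. With dots denoting derivatives down an edge, we have $\dot D=D$ and $\dot U=-U$. Therefore
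\begin{equation}\label{eq:ode}
\dot f=2f(1-f),\qquad
\big(\log(S/c_\alpha)\big)^{\displaystyle\cdot}=2f\quad\text{if $\alpha$ is not below the edge.}
\end{equation}

\emph{Step 1: random cells.} The following procedure is started at $z=\zeta$. Draw a taxon $r(z)$ at or below $z$, choosing $\alpha$ with probability $c_\alpha(z)/D(z)$. We call it the \emph{anchor}, and call the path from $z$ to $r(z)$ the \emph{spine}. On the part of the tree below $z$ and off the spine, place a Poisson process with intensity $4f$ per unit length. Descend from the spine in every direction, and stop at the first Poisson point or leaf. The region covered is a \emph{cell} with \emph{top} $z$, and the stopping points are its \emph{gates}. Now restart the procedure independently at each gate. A gate which is a leaf yields a cell consisting of that leaf alone.

In the end each taxon is the anchor of exactly one cell. For a gate $z$, let $a(z)$ be the anchor of the cell above it. Then $z$ lies on the path from $a(z)$ to $r(z)$.

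\emph{Step 2: the law of the anchors.} An anchor can be drawn by walking down from the top, entering each child edge with probability equal to its share of $D$. Let $y(z)$ be the probability that a fixed point $z$ lies on a spine. At the root, $y=f=1$. On entering a child edge, both $y$ and $f$ are multiplied by the share of that edge. Along an edge $\dot y=4f(1-y)$, so by \eqref{eq:ode}
\[
(2f-y)^{\displaystyle\cdot}=4f^2-4f(2f-y).
\]
Hence $y\le2f$ everywhere. Thus a taxon $\alpha$ below a branching point $w$ is the anchor of the cell containing $w$ with probability at most $2c_\alpha(w)/S(w)$.

Fix distinct taxa $\alpha,\beta$ with last common ancestor $w$. For $z$ on the path from $w$ down to $\beta$, put $\Lambda(z)=\int_w^z2f$. The cell of $\alpha$ reaches $z$ only if it contains $w$ and no Poisson point lies between $w$ and $z$. By \eqref{eq:ode}, this has probability at most
\begin{equation}\label{eq:reach}
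\frac{2c_\alpha(w)}{S(w)}\,e^{-2\Lambda(z)}=\frac{2c_\alpha(z)}{S(z)}\,e^{-\Lambda(z)}.
\end{equation}
We apply this to the random sum
\[
K=\sum_{\text{gates }z}\ \sum_{\beta\text{ at or below }z}U(z)\,c_\beta(z)\,\omega(a(z),\beta).
\]
Gates occur at rate $2\,\mathrm{d}\Lambda$ along the path to $\beta$, or else at $\beta$ itself. We have $c_\alpha(z)c_\beta(z)=\tau_{\alpha\beta}$ and $U\le S$. By \eqref{eq:reach}, the expected coefficient of $\omega(\alpha,\beta)$ contributed by the ordered pair $(\alpha,\beta)$ is at most
\[
\tau_{\alpha\beta}\Big(\int_0^{\Lambda(\beta)}4e^{-\Lambda}\,\mathrm{d}\Lambda+2e^{-\Lambda(\beta)}\Big)\le4\tau_{\alpha\beta}.
\]
Summing over ordered pairs gives
\begin{equation}\label{eq:K}
\E K\le8\Delta_2.
\end{equation}

\emph{Step 3: the metric $\hd$.} For a gate $z$ put $\varrho_z=\varrho(a(z),r(z))$. Let $\psi(z)$ be the point on the path from $r(z)$ to $a(z)$ in $T'$ at distance $\min\{d(r(z),z),d'(r(z),a(z))\}$ from $r(z)$. The distances from $\psi(z)$ to these two anchors differ from those of $z$ by at most $\varrho_z$. We also put $\psi(\alpha)=\alpha$ for taxa, which is consistent for gates that are leaves.

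Consider a cell with anchor $r$ which is not a single point. Its \emph{boundary} consists of its gates and of its top, unless the top is $\zeta$. For a boundary point $z$, let $o(z)$ be the anchor of the other cell containing $z$. For distinct boundary points $z_1,z_2$, let $h(z_i)=d(r,z_i)$, and let $k(z_1,z_2)$ be the length of the common part of the paths from $r$ to $z_1$ and $z_2$. Define $h'$ and $k'$ in the same way from $r,\psi(z_1),\psi(z_2)$ in $T'$. Set
\[
\widehat h=\max\{h,h'\},\qquad\widehat k=\min\{k,k'\}.
\]
The inequality $k(z_1,z_3)\ge\min\{k(z_1,z_2),k(z_2,z_3)\}$ holds for $k$ and $k'$, and hence for $\widehat k$. Also $0\le\widehat k(z_1,z_2)\le\widehat h(z_i)$. Gluing intervals of lengths $\widehat h(z)$ along initial segments of lengths $\widehat k$ therefore gives a tree rooted at $r$, with
\[
\hd(r,z)=\widehat h(z),\qquad
\hd(z_1,z_2)=\widehat h(z_1)+\widehat h(z_2)-2\widehat k(z_1,z_2).
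\]
These distances dominate both the distances in $T$ and the distances of the images in $T'$.

Next we bound them from above. First, $\widehat h(z)-h(z)\le\varrho_z$. Write $o_i=o(z_i)$, and use $k,k'$ also for the paths from $r$ to $o_1,o_2$. No boundary point lies on the path from $r$ to another one, so $k(z_1,z_2)=k(o_1,o_2)$. In $T'$ we have $k'(z_1,z_2)=\min\{k'(o_1,o_2),h'(z_1),h'(z_2)\}$. Moreover,
\[
2|k(o_1,o_2)-k'(o_1,o_2)|\le\varrho_{z_1}+\varrho_{z_2}+\varrho(o_1,o_2),\qquad
k(z_1,z_2)\le h'(z_i)+\varrho_{z_i}.
\]
Together these give
\begin{equation}\label{eq:excess}
\begin{split}
\hd(r,z)-d(r,z)&\le\varrho_z,\\
\hd(z_1,z_2)-d(z_1,z_2)&\le3\varrho_{z_1}+3\varrho_{z_2}+\varrho(o_1,o_2).
\end{split}
\end{equation}
Glue the trees of all cells at their common boundary points. This defines a tree metric $\hd$ on $L$. The triangle inequality gives $\hd\ge\max\{d,d'\}$.

\emph{Step 4: the loss.} The path between two taxa passes the same gates in $T$ as in the glued tree. Add up \eqref{eq:excess} along it, and use that $x\mapsto1-e^{-x}$ is increasing and subadditive. We obtain
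\[
\tau_{\alpha\beta}-\htau_{\alpha\beta}\le\tau_{\alpha\beta}\Big(6\sum_z\omega(a(z),r(z))+\sum_{\{z_1,z_2\}}\omega(o(z_1),o(z_2))\Big).
\]
Here $z$ runs over the gates on the path, and $\{z_1,z_2\}$ over pairs of consecutive gates, with $o$ taken relative to the cell between them. We sum over $\{\alpha,\beta\}$ and distinguish three kinds of terms.

(a) The pairs whose path contains a gate $z$ have total weight $\sum\tau_{\alpha\beta}=U(z)D(z)$. Averaging $U(z)D(z)\,\omega(a(z),r(z))$ over the fresh choice of $r(z)$ gives the part of $K$ belonging to $z$. So these terms have expectation $6\,\E K$.

(b) Let $z_1$ be the top of a cell and $z_2$ one of its gates. The term for $\{z_1,z_2\}$ is $U(z_1)\,\omega(a(z_1),r(z_2))\sum_\beta c_\beta(z_1)$, where $\beta$ runs over the taxa at or below $z_2$. Its average over $r(z_2)$ is $U(z_1)\sum_\beta c_\beta(z_1)\,\omega(a(z_1),\beta)$. Summed over the gates $z_2$ of the cell, this is at most the part of $K$ belonging to $z_1$. So these terms have expectation at most $\E K$.

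(c) Let $z_1,z_2$ be two gates of one cell. Their term is $\omega(r(z_1),r(z_2))\sum\tau_{\alpha\beta}$, with $\alpha$ at or below $z_1$ and $\beta$ at or below $z_2$. The two anchors are independent, and equal $\alpha,\beta$ with probability proportional to $\tau_{\alpha\beta}$. The average of the term is thus $\sum\tau_{\alpha\beta}\,\omega(\alpha,\beta)$. A pair of taxa occurs here only for the cell containing its last common ancestor. So these terms have expectation at most $\Delta_2$.

By \eqref{eq:K}, the expected total loss is at most $7\cdot8\Delta_2+\Delta_2=57\Delta_2$. Some outcome does at least as well as the expectation.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:interior}]
The two processes on $\hT$ have the same lengths and the same potentials at the leaves. They therefore share the numbers $\hc_\alpha(v)=\sigma_\alpha e^{-\hd(\alpha,v)}$ and $\htau_{\alpha\beta}$. If $n\le2$, they coincide. Otherwise let $v$ be an interior node, let $A_1,A_2,A_3$ be the taxa in its three branches, and put
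\[
S_i=\sum_{\alpha\in A_i}\hc_\alpha(v),\qquad W_v=\min\{S_1S_2,S_1S_3,S_2S_3\}.
\]

\emph{Step 1: moving the potentials.} Interpolate linearly between $\hmu$ and $\hmu'$. By Lemma \ref{lem:param}, each intermediate choice is a regular process. By \eqref{eq:edge}, its law on $A_i$ given $Z_v=z$ is the marginal on $A_i$ plus $z\bm{g}^v_{A_i}$, and neither of these two measures depends on the potential $t$ of $v$. Multiply the three laws and average over $Z_v$. The only term depending on $t$ is $2\sinh t\;\bm{g}^v_{A_1}\otimes\bm{g}^v_{A_2}\otimes\bm{g}^v_{A_3}$. By Lemma \ref{lem:influence}, the partial derivative of the leaf distribution in $t$ has norm at most
\[
\phi_v(t)=16\cosh t\,\prod_{i=1}^3\min\Big\{\frac1{2\cosh t},S_i\Big\}.
\]
Let $\Phi_v$ be a primitive of $\phi_v$. Each potential moves monotonically, so
\begin{equation}\label{eq:Phi}
\|\hp-\hp'\|\le\sum_v|\Phi_v(\hmu_v)-\Phi_v(\hmu'_v)|.
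\end{equation}
We will use the two bounds
\begin{equation}\label{eq:phi}
\phi_v(t)\le16\,S_1S_2S_3\cosh t,\qquad\phi_v(t)\le8W_v.
\end{equation}

\emph{Step 2: reading a potential from one triple.} Let $B=\{\alpha,\beta,\gamma\}$ have median $v$ in $\hT$ and median $m$ in the tree of $\p$. Put $\hc_B=\hc_\alpha(v)\hc_\beta(v)\hc_\gamma(v)$, and define $t_B,t'_B$ by
\[
\tau_{\alpha\beta\gamma}=2\hc_B\sinh t_B,\qquad\tau'_{\alpha\beta\gamma}=2\hc_B\sinh t'_B.
\]
Let $x=\hd-d$, $x'=\hd-d'$ and $x_B=\frac12(x_{\alpha\beta}+x_{\alpha\gamma}+x_{\beta\gamma})$. By \eqref{eq:cov}, $\sinh t_B=e^{x_B}\sinh\mu_m$. Since $\sinh(s+x)\ge e^x\sinh s$ for $s,x\ge0$, it follows that $|t_B-\mu_m|\le x_B$. Proposition \ref{prop:stretch}(ii) then gives $|t_B-\hmu_v|\le2x_B$. The same argument applies to $\p'$. We use the first bound in \eqref{eq:phi} between $t_B$ and $t'_B$, and the second bound on the two remaining intervals. This yields
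\begin{equation}\label{eq:one}
|\Phi_v(\hmu_v)-\Phi_v(\hmu'_v)|\le
\frac{8S_1S_2S_3}{\hc_B}|\tau_{\alpha\beta\gamma}-\tau'_{\alpha\beta\gamma}|
+8W_v\sum_{P\subset B,\,|P|=2}(x_P+x'_P).
\end{equation}

\emph{Step 3: choosing the triples.} For each $v$ we construct a random triple $B_v$ with median $v$ such that
\begin{equation}\label{eq:choice}
\Pr[B_v=B]\le\frac{2\hc_B}{S_1S_2S_3},\qquad
\sum_vW_v\Pr[P\subset B_v]\le9\htau_P\quad\text{for every pair }P.
\end{equation}
Root $\hT$ at a taxon, let $h(v)$ be the distance of $v$ from the root, and let $A_3$ be the branch containing the root. Give each $\gamma\in A_3$ an interval $J_\gamma$ of length $e^{h(v)}\hc_\gamma(v)$. Lay these intervals side by side, starting at $0$, in the order in which the taxa branch off the path from the root to $v$. Ties are broken by a fixed order on $L$. The intervals fill $[0,R_v]$, where $R_v=e^{h(v)}S_3$. When we pass from $v$ to its child in the branch $A_1$, the existing intervals stay as they are, and intervals of total length $e^{h(v)}S_2$ are appended.

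Choose the three members of $B_v$ independently. For $i=1,2$, take $\alpha\in A_i$ with probability $\hc_\alpha(v)/S_i$. From $A_3$, take the taxon whose interval contains a uniform point of $[R_v/2,R_v]$. The first property in \eqref{eq:choice} is immediate.

For the second, fix $P=\{\alpha,\gamma\}$. Only interior nodes on the path between $\alpha$ and $\gamma$ contribute. Their last common ancestor contributes at most $\htau_P$, because $W_v\le S_1S_2$. Let $v_1,v_2,\dots$ be the interior nodes strictly below this ancestor on the way to $\alpha$, and number the branches so that $\alpha\in A_1$. Write $R_j=R_{v_j}$ and $b_j=e^{h(v_j)}S_2$, so that $R_{j+1}=R_j+b_j$. From $W_v\le S_1\min\{S_2,S_3\}$ we get
\[
W_{v_j}\Pr[P\subset B_{v_j}]\le2\htau_P\,\min\Big\{1,\frac{b_j}{R_j}\Big\}\,
\frac{|J_\gamma\cap[R_j/2,R_j]|}{|J_\gamma|}.
\]
A point $s>0$ lies in $[R_j/2,R_j]$ exactly when $s\le R_j\le2s$. The indices with this property are consecutive. The sum of $\min\{1,b_j/R_j\}$ over all but the last of them is at most $(2s-s)/s=1$, and the last adds at most $1$. Averaging over $s\in J_\gamma$ shows that the nodes $v_j$ contribute at most $4\htau_P$ in total. The same holds on the way to $\gamma$, which proves \eqref{eq:choice}.

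Finally, average \eqref{eq:one} over $B_v$ and insert the result into \eqref{eq:Phi}. Every triple has exactly one median, so
\[
\|\hp-\hp'\|\le16\Delta_3+72\sum_P\htau_P(x_P+x'_P).
\]
The claim follows from $\htau_Px_P\le\htau_P(e^{x_P}-1)=\tau_P-\htau_P$ and the same inequality for $x'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both sides of \eqref{eq:main} are continuous, so we may assume that both processes are generic.

\emph{Means.} Suppose that $\varepsilon'_\alpha-\varepsilon_\alpha=s>0$, the opposite case being symmetric. With probability $\lambda=s/(1+s)$, overwrite $X_\alpha$ by $1$ in the first process and by $0$ in the second. This changes one pendant matrix in each process, keeps both generic, and makes the two means equal. The probabilities that $X_\alpha$ is altered add up to $\lambda(1-\varepsilon_\alpha)+\lambda\varepsilon'_\alpha=s$. Every covariance and three-way covariance involving $\alpha$ is multiplied by $1-\lambda$ in both processes, so $\Delta_2$ and $\Delta_3$ do not increase. Treating all taxa in this way costs at most $2\Delta_1$ in norm. From now on the means are equal.

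\emph{The regular case.} Suppose that both processes are regular. Their edge lengths are positive because all parameters are. Take $\hd$ from Proposition \ref{prop:common} and realise it on a binary tree, allowing edges of length zero. Propositions \ref{prop:stretch} and \ref{prop:interior} give
\begin{equation}\label{eq:regular}
\|\p-\p'\|\le(4+72)(57+58)\Delta_2+16\Delta_3=8740\Delta_2+16\Delta_3.
\end{equation}

\emph{Signs.} Flipping a taxon in both processes changes none of the quantities in \eqref{eq:main}, so we may assume that $\p$ is regular. Choose flips that would make $\p'$ regular. Let $L_2$ be the set of taxa among them, and let $L_1=L\setminus L_2$. Flipping all nodes preserves regularity, so both $\p'_{L_1}$ and $\p'_{L_2}$ are regular without flipping any taxon. For $\alpha\in L_1$ and $\beta\in L_2$ we have $\tau'_{\alpha\beta}<0<\tau_{\alpha\beta}$. Corollary \ref{coro:split}, applied to $\p$ and to $\p'$, therefore gives
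\[
\|\p-\p'\|\le4\sum_{\alpha\in L_1,\,\beta\in L_2}|\tau_{\alpha\beta}-\tau'_{\alpha\beta}|
+\|\p_{L_1}-\p'_{L_1}\|+\|\p_{L_2}-\p'_{L_2}\|.
\]
Apply \eqref{eq:regular} to the last two terms. No pair or triple is counted twice, and \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:tripods}]
Each statistic is a fixed polynomial in the marginal on any triple that contains its taxa. It is thus Lipschitz in that marginal with an absolute constant. Apply Theorem \ref{thm:main} to $\p,\p'$ for the first claim, and to $\p_A,\p'_A$ for the second.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:equal}]
By continuity, let both trees be binary with finite positive lengths. It suffices to compare the laws of the partition of $L$ into open components. Take $\hd$ from Proposition \ref{prop:common} with all weights equal to $1$. Turn its tree into $T$ by the moves in the proof of Proposition \ref{prop:stretch}. We claim that in each move the two partitions can be coupled so that they differ with probability at most the increase of $\sum\theta_{\alpha\beta}$.

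For a shortening, couple the edge monotonically. The partition changes only if some pair of taxa becomes connected, and the claim follows by a union bound.

For a fold of $wu_1$ and $wu_2$, both of length $\ell$, condition on all other edges. If one of the $u_i$ is connected to no taxon at or behind it, the fold does not affect the law of the partition. Otherwise give the merged edge the state of $wu_1$. The partitions then agree whenever both old edges are open. They thus differ with probability at most
\[
(1-e^{-2\ell})\sum_{\alpha\in A_1}e^{-d(\alpha,u_1)}\sum_{\beta\in A_2}e^{-d(\beta,u_2)},
\]
where $A_i$ is the set of taxa at or behind $u_i$, and distances refer to the current tree. This equals the increase of $\sum\theta_{\alpha\beta}$.

Doing the same for $T'$ gives $\|\p-\p'\|\le2(57+58)\sum|\theta_{\alpha\beta}-\theta'_{\alpha\beta}|$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:test}]
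If $\|\p-\p'\|\ge\xi$, then by Corollary \ref{coro:tripods} some triplet marginals differ by at least $\xi/(Cn^3)$. In the CFN case, by Proposition \ref{prop:equal}, some correlations differ by at least $\xi/(115n^2)$. Estimate all these quantities to within a fifth of the respective gap, and test whether some estimated difference exceeds half of it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
By Theorem \ref{thm:main}, it suffices to find a process whose statistics are within $O(\eta)$ of the input. We may assume that $\eta$ is below a small absolute constant. We may also replace $\p$ by any tree distribution with statistics within $O(\eta)$ of the input, if we enlarge $\eta$ by an absolute factor. In particular, let $\p$ be generic.

\emph{Step 1: signs and means.} The signs of the $\tau_{\alpha\beta}$ are products of signs attached to the taxa. A graph search therefore finds flips after which every input covariance of modulus greater than $\eta$ is positive. We undo these flips at the end. The remaining negative $\tau_{\alpha\beta}$ have modulus at most $2\eta$, and they are those across some bipartition $L_1|L_2$. Replace $\p$ by regular processes for $\p_{L_1}$ and $\p_{L_2}$, joined by a very long edge. By Corollary \ref{coro:split}, this changes each triplet marginal by $O(\eta)$.

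Next, fix target means in $[\eta,1-\eta]$ that are within $O(\eta)$ of the input and have rational potentials. Altering each $X_\alpha$ with probability $O(\eta)$, through a pendant matrix of positive determinant, attains these means. So we may assume that $\p$ is regular on a tree $T$ and has known means, and that the input covariances $t_{\alpha\beta}$ are non-negative.

\emph{Step 2: the tree.} We define a recursive procedure $\mathrm{Build}(A,r)$, where $r\in A\subseteq L$ and $|A|\ge2$, and call it with $A=L$. For distinct $\alpha,\beta\in A\setminus\{r\}$ put
\[
G_{\alpha\beta}=\frac{\max\{t_{\alpha\beta}-\eta,0\}}{(t_{r\alpha}+\eta)(t_{r\beta}+\eta)}.
\]
The \emph{clusters} are the components of the graphs $\{G\ge s\}$ on $A\setminus\{r\}$, for $s\in[0,\infty]$. Let $s(C)$ be the largest $s$ at which the cluster $C$ is connected. Let $t(C)=\max_{\alpha\in C}t_{r\alpha}$, attained at $r_C$. The \emph{groups} are the maximal clusters with $s(C)(t(C)+\eta)\ge6$. They partition $A\setminus\{r\}$, because singletons have $s=\infty$.

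Form the inclusion tree of the clusters that contain a group, and attach $r$ to its top. A singleton group is the leaf for its taxon. For a larger group $C$ there are two cases. If $t(C)\ge3\eta$, run $\mathrm{Build}(C\cup\{r\},r_C)$, and identify the copy of $r$ in the result with the unlabelled node $C$. If $t(C)<3\eta$, run $\mathrm{Build}(C,r_C)$, and join the node $C$ to any node of the result.

For the analysis put $\Gamma_{\alpha\beta}=\tau_{\alpha\beta}/(\tau_{r\alpha}\tau_{r\beta})$. By \eqref{eq:cov}, this equals $\sigma_r^{-2}e^{2d(r,m)}$, where $m$ is the median of $r,\alpha,\beta$. Directly from the definitions,
\begin{equation}\label{eq:ratio}
0\le1-\frac{G_{\alpha\beta}}{\Gamma_{\alpha\beta}}\le\frac{2\eta}{\tau_{\alpha\beta}}+\frac{2\eta}{\tau_{r\alpha}}+\frac{2\eta}{\tau_{r\beta}}.
\end{equation}
Since $\Gamma_{\alpha\gamma}\ge\min\{\Gamma_{\alpha\beta},\Gamma_{\beta\gamma}\}$, we have $\Gamma\ge s(C)$ on all pairs in a cluster $C$. For a group with $t(C)\ge3\eta$ we have $\tau_{rr_C}\ge t(C)-\eta\ge(t(C)+\eta)/2$. Therefore
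\begin{equation}\label{eq:gain}
\tau_{rr_C}\ge\tau_{r\alpha}/2,\qquad\tau_{r_C\alpha}\ge3\tau_{r\alpha}\qquad(\alpha\in C\setminus\{r_C\}).
\end{equation}

In the call $\mathrm{Build}(C\cup\{r\},r_C)$, the copy of $r$ is a singleton group. Indeed, a larger group $C'$ containing it would have $t(C')\ge t_{rr_C}\ge3\eta$, so \eqref{eq:gain} would hold in both calls. If $r_{C'}\ne r$, this gives $\tau_{rr_{C'}}\ge3\tau_{rr_C}\ge\frac32\tau_{rr_{C'}}$. If $r_{C'}=r$, it gives $\tau_{r\alpha}\ge3\tau_{r_C\alpha}\ge9\tau_{r\alpha}$ for another $\alpha\in C'$. Both are impossible. Hence every taxon is the second argument of at most one call, and the procedure returns a tree $\hT$ in polynomial time.

Map each taxon to itself, and each cluster node $C$ to the last point $\varphi(C)$ common to the paths in $T$ from $r$ to the members of $C$. A copy of $r$ keeps the image of the node with which it is identified. Give each edge of $\hT$ the distance between the images of its ends. Then $\hd\ge d$. For a path in $\hT$ that is longer by $x$ than the distance between the images of its ends, call $1-e^{-x}$ its \emph{loss}.

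Within one call, paths that descend through nested clusters have no loss. Now let $\alpha,\beta$ lie in different groups, and let $C_0$ be the smallest cluster containing both. Then $s(C_0)\ge G_{\alpha\beta}$. Turning at $\varphi(C_0)$ instead of the median $m$ adds the length $2d(\varphi(C_0),m)$, and so adds a loss of at most $1-G_{\alpha\beta}/\Gamma_{\alpha\beta}$. Both statements remain true for the copy of $r$ in the call for $C$. The reason is that $\varphi(C)$ lies between $r$ and the median of $r,r_C,\alpha$ for every $\alpha\in C$.

We claim that the path from $\alpha$ to the node of its group $C$ has loss at most $10\eta/\tau_{r\alpha}$. If $t(C)<3\eta$, this bound exceeds $1$. Otherwise there is no loss when $\alpha=r_C$. For $\alpha\ne r_C$, induction in the call for $C$, together with \eqref{eq:ratio} and \eqref{eq:gain}, bounds the loss by
\[
\frac{10\eta}{\tau_{r_C\alpha}}+\frac{2\eta}{\tau_{r\alpha}}+\frac{2\eta}{\tau_{r_C\alpha}}+\frac{2\eta}{\tau_{rr_C}}
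\le\Big(\frac{10}3+2+\frac23+4\Big)\frac{\eta}{\tau_{r\alpha}}=\frac{10\eta}{\tau_{r\alpha}}.
\]

Consider two taxa and the call in which they are separated. If one of them is $r$, the claim gives $\tau-\htau\le10\eta$ for this pair. Otherwise they are $\alpha,\beta$ in different groups, and we put $b=\min\{\tau_{r\alpha},\tau_{r\beta}\}$. Groups are maximal, so $G_{\alpha\beta}(t(C_0)+\eta)<6$, which implies $\tau_{\alpha\beta}\le6b+14\eta$. If $b\le\eta$, then $\tau_{\alpha\beta}\le20\eta$. If $b>\eta$, then $\tau_{\alpha\beta}\le20b$, and the path has loss at most $24\eta/b+2\eta/\tau_{\alpha\beta}$. In all cases
\[
0\le\tau_{\alpha\beta}-\htau_{\alpha\beta}\le482\eta.
\]
By Proposition \ref{prop:stretch}(i) for triples, $\hT$ carries a regular process $\hp$ with the known means whose statistics are within $\eta'=O(\eta)$ of the input.

\emph{Step 3: the parameters.} Let $a,b,c$ be the covariances of a triple under $\hp$, and let $s=\sqrt{abc}$. By \eqref{eq:cov} we have $a\le1/4$, $s/a\le1/2$ and $ab\le s/2$, and likewise after permuting $a,b,c$. For $\eta'\le1/4$ it follows that
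\[
(a+\eta')(b+\eta')(c+\eta')\le(s+\eta')^2,\qquad
s\Big(1-\frac{\eta'}a-\frac{\eta'}b-\frac{\eta'}c\Big)\ge s-\frac32\eta'.
\]
Hence the value of $s$ computed from the input is within $3\eta'/2$ of its value under $\hp$. Since $\sqrt\chi$ is the Euclidean length of $(\tau_{\alpha\beta\gamma},2s)$, the values of $u^\pm$ computed from the input are within $O(\eta)$ of those under $\hp$.

Take the lengths and interior potentials of $\hT$ as unknowns. By \eqref{eq:cov} and \eqref{eq:u}, all $\log\tau_{\alpha\beta}$ and $\log u^\pm_{\alpha\beta\gamma}$ are affine functions of them. Impose the conditions of Lemma \ref{lem:param}, and require every $\tau_{\alpha\beta}$ and $u^\pm_{\alpha\beta\gamma}$ to be within a sufficiently large constant multiple of $\eta$ of its input value. Lower bounds smaller than $\eta$ are dropped. This is a linear programme, and $\hp$ shows that it is feasible. Its right-hand sides can be relaxed to rational numbers by at most $\eta$, which costs a further $O(\eta)$. As $\tau_{\alpha\beta\gamma}=u^+_{\alpha\beta\gamma}-u^-_{\alpha\beta\gamma}$, every solution is a process with all statistics within $O(\eta)$ of the input.

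The number of sites follows from Hoeffding's inequality, with $\eta$ a small multiple of $\xi/n^3$.
\end{proof}

\end{document}
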